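# A Short Proof of the Accuracy Guarantees for Structure-Aware Stream Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stream sampler with room for $k$ keys must eject a key whenever its memory overflows. Cohen, Cormode and Duffield showed that, on a stream of distinct weighted keys, the sampler may choose adaptively which keys compete for ejection. Provided that the weights it assigns stay below a prescribed threshold, it retains the per-key variance bounds and the Chernoff bounds of a smaller VarOpt sample.

We give a short, self-contained proof of this theorem in full. The key step is a sign inequality: either a given key survives, and its weight does not fall, or it is ejected, and every other weight takes its largest possible value. This one observation yields the inclusion bound, the exclusion bound and both exponential moment bounds, for any number of competing keys. No joint probability is computed and no extremal problem is solved.

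**Categories and Subject Descriptors:** G.3 [Probability and Statistics]

**General Terms:** Algorithms, Theory

**Keywords:** Weight-bounded summaries, VarOpt, Negative correlation, Tail bounds

## 1. INTRODUCTION

A network monitor sees far more flow records than it can keep. It therefore stores a sample and enlarges the sampled weights, so that the traffic of any set of flows can later be estimated without bias. Once memory is full, each arrival triggers a *pivot*: a set of stored keys is selected, one of them is ejected at random, and its weight passes to others in the set.

VarOpt stream sampling [1, 6] always pivots on all stored keys. Cohen, Cormode and Duffield [4] let the sampler pick the set, so that weight can be kept within an address block or a time interval. Their main theorem limits the price of this freedom. With memory $k$ and tightness parameter $c\ge 1$, every admissible selection rule produces a *weight-bounded summary*, which obeys the per-key variance and tail bounds of VarOpt with sample size $k/c$.

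The proof in [4] evaluates two product moments of a pivot exactly. It compares each with the minimum of a product of weights having a prescribed sum, and then composes pivots through a transitivity lemma. The tail bounds are imported from the theory of negatively correlated binary variables [11]. Transitivity, the extension to fractional variables, and an identity between thresholds are left to the reader.

For VarOpt itself, where an adjusted weight has only one nonzero value, Chernoff bounds were proved in [6], and the stream sample is even negatively associated [2]. That stronger property is lost when pivot sets are chosen adaptively.

**Example 1.** *Let $k=c=2$, and let keys $A,B,C,D$ of unit weight arrive in this order. When $C$ arrives, pivot on $\{A,B\}$. When $D$ arrives, pivot on $\{C,D\}$ if $A$ survived, and on $\{B,D\}$ otherwise. All these pivots are admissible. The adjusted weights $(a_A,a_C)$ equal $(2,2)$, $(2,0)$ and $(0,1)$ with probabilities $1/4$, $1/4$ and $1/2$. Hence*
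$$\mathsf E[2^{a_A+a_C}]=6>45/8=\mathsf E[2^{a_A}]\,\mathsf E[2^{a_C}],$$
*and the usual factorization of the exponential moment fails. However, $a_A$ and $a_C$ are uncorrelated, so affine functions of them do factor.*

### 1.1 Our Contributions

We reprove the guarantee of [4], which consists of Theorems 3, 4 and 6 and Lemma 7 there, with the same hypotheses and constants. The proof is organized around one statement. After any sequence of pivots,
$$\mathsf E\prod_{i\in J}f(a_i)\le\prod_{i\in J}f(w_i)$$
for every fixed set $J$ and every affine $f$ that is nonnegative on the possible adjusted weights of its keys. The inclusion bound, the exclusion bound and the two tail bounds correspond to four choices of $f$.

The statement follows by checking the signs of two factors, in inequality (5) below. This check replaces both moment calculations and both minimizations of [4]. A one-line estimate replaces the threshold identity. The complete proofs occupy about a page and invoke no result on sampling or negative dependence.

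**Relation to earlier techniques.** Following a product through a random process is standard in dependent rounding [12, 8], and [5] uses it for offline structure-aware sampling. The closest arguments are those of Chekuri, Vondrák and Zenklusen [3, Lemma 4.1] and of Harvey and Olver [9], who follow the Chernoff product itself. Both treat steps that change at most two coordinates, so a pivot would first have to be decomposed into such steps. Inequality (5) handles the whole pivot, without distinguishing cases by how the pivot set meets $J$.

The subtraction of an extreme value in (5) adapts McDiarmid's proof of the zero-one lemma in [7]. That lemma says that indicators summing to one are negatively associated, and it also implies our bound for a single pivot. Bounding an exponential by its chord is due to Hoeffding [10], and obtaining tail bounds from product moments follows Panconesi and Srinivasan [11].

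**Outline.** Section 2 fixes notation. Section 3 defines the summaries and algorithms and states the results. All proofs appear in the Appendix.

## 2. PRELIMINARIES

The input is a fixed vector $w\ge0$ indexed by the keys $[n]$. A summary is a random vector $a\ge 0$ of *adjusted weights*. For a vector $x$ and a set $J$, we write $x_J=\sum_{i\in J}x_i$, and $x|_J$ for the restriction of $x$ to $J$. Query sets $J$ do not depend on the random choices of the sampler.

**Thresholds.** Let $s>0$, and let $x\ge0$ have more than $s$ positive entries. The threshold $\tau_s(x)$ is the solution $t>0$ of $\sum_i\min\{1,x_i/t\}=s$. This sum is constant until $t$ reaches the smallest positive entry, and then decreases continuously and strictly to zero. So the solution exists and is unique, and
$$\sum_i\min\{1,x_i/t\}\le s\quad\Longrightarrow\quad\tau_s(x)\le t. \tag{1}$$

**VarOpt guarantees.** The benchmark is a VarOpt sample of size $s$, with threshold $\tau=\tau_s(w)$ [6]. It reports keys with $w_i\ge\tau$ exactly, and gives each other key variance $w_i(\tau-w_i)$. For a set $J$ of these lighter keys with $w_J>0$, its Chernoff bounds are
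$$\left.\begin{array}{ll}\Pr[a_J\ge v]&(v\ge w_J)\\ \Pr[a_J\le v]&(0<v\le w_J)\end{array}\right\}\ \le\ e^{(v-w_J)/\tau}\Big(\frac{w_J}{v}\Big)^{v/\tau}. \tag{2}$$
Letting $v\downarrow0$ covers $v=0$. For a general query, (2) is applied to its lighter keys, since the others contribute no error.

## 3. WEIGHT-BOUNDED SUMMARIES

### 3.1 Definition and Properties

**Definition 1** ([4]). *A random vector $a\ge0$ is an $M$-bounded summary of $w$ if the following hold.*

1. *$\mathsf E[a]=w$.*
2. *$a_{[n]}=w_{[n]}$ in every outcome.*
3. *In every outcome, $a_i=w_i$ if $w_i\ge M$, and $a_i\le M$ if $w_i<M$.*
4. *For every $J\subseteq[n]$ and every constant $B$ that bounds all possible values of $a_i$, $i\in J$, from above,*
$$\text{(I)}\quad \mathsf E\prod_{i\in J}a_i\le\prod_{i\in J}w_i,\qquad\quad \text{(E)}\quad \mathsf E\prod_{i\in J}(B-a_i)\le\prod_{i\in J}(B-w_i).$$

**Theorem 2.** *Let $a$ be an $M$-bounded summary of $w$, and let $\tau\ge M$ be positive. Keys with $w_i\ge\tau$ are reported exactly. Every other key has $\mathsf{Var}[a_i]\le w_i(\tau-w_i)$, and every set $J$ of these other keys with $w_J>0$ satisfies (2).*

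Taking $\tau=\tau_{k^*}(w)$, where $k^*$ is the largest sample size whose threshold is at least $M$, gives Theorems 3 and 4 of [4].

### 3.2 Computing Summaries by Pivots

**Pivots.** Let $b\ge0$ be the current vector, and let $X$ be a set of at least two keys with positive entries. The pivot on $X$ has *threshold* $\mu=\tau_{|X|-1}(b|_X)$ and consists of two steps.

1. *Raise.* Put $u_i=\max\{b_i,\mu\}$ for $i\in X$, and $u_i=b_i$ for $i\notin X$.
2. *Eject.* Choose one key $j\in X$, with probability $1-b_j/u_j$. The result $b'$ is $u$ with entry $j$ set to zero.

The probabilities sum to one by the definition of $\mu$. This is Algorithm 1 of [4], whose candidates are the keys of $X$ with $b_i<\mu$.

**Pivot processes.** A *pivot process* starts at $w$, and at each stage either stops or selects a set and pivots on it. Its decisions may depend on the whole history and on additional randomness. Given the history and the selected set, the ejected key has the distribution above. Each pivot removes a positive entry, so there are finitely many sequences of sets and ejected keys. We disregard those of probability zero.

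**Lemma 3.** *Let $a$ be the output of a pivot process started at $w$, and let $J\subseteq[n]$. If $f$ is affine and $f(a_i)\ge0$ for all $i\in J$ in every outcome, then*
$$\mathsf E\prod_{i\in J}f(a_i)\le\prod_{i\in J}f(w_i). \tag{3}$$

**Theorem 4.** *If all thresholds of a pivot process started at $w$ are at most a constant $M$ in every outcome, then its output is an $M$-bounded summary of $w$.*

Stopping after one pivot gives Lemma 5 of [4], and stopping after $\ell$ pivots gives its Theorem 6.

### 3.3 Summarizing a Stream

The stream algorithm of [4] has an integer capacity $k\ge1$ and a real parameter $c\ge1$. Distinct keys with positive weights arrive in turn, and each is stored with its own weight. Whenever the stored set $S$ has $k+1$ keys, with current weights $b|_S$, the algorithm pivots on a set $X\subseteq S$. The set must be *admissible*, meaning that its threshold is at most $\tau_{k/c}(b|_S)$. The choice $X=S$ is always admissible, since $k/c\le k$.

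The summary is exact for the first $k$ arrivals. After that, the following guarantee applies.

**Theorem 5 (Main theorem).** *Let $w$ be a prefix of $n>k$ distinct keys with positive weights, and put $\tau=\tau_{k/c}(w)$. Under any adaptive rule for selecting admissible pivots, the stream algorithm holds a $\tau$-bounded summary of $w$ with exactly $k$ keys. In particular, the variance and tail bounds of Theorem 2 hold with this $\tau$.*

## 4. CONCLUDING REMARKS

The proof of Lemma 3 uses only that a pivot is unbiased and that it raises the weights deterministically before zeroing one of them. The common level $\mu$ is needed for the exact total and the weight bound, but plays no part in the correlation inequalities. The selection rule enters only through admissibility, so the proof covers every selection heuristic that respects this constraint. Like the analysis in [4], it does not address streams in which keys repeat.

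## APPENDIX

## A. OMITTED PROOFS

### Proof of Theorem 2

By property 3, $a_i=w_i$ when $w_i\ge\tau$, and $0\le a_i\le\tau$ otherwise. In the latter case $\mathsf E[a_i^2]\le\tau w_i$, which is the variance bound.

For the tails, put $z=v/w_J$ and $f(x)=1+(z-1)x/\tau$. Convexity of the exponential gives
$$z^{x/\tau}\le f(x)\le e^{(z-1)x/\tau}\qquad(0\le x\le\tau). \tag{4}$$

This $f$ satisfies (3). For the output of a pivot process, that is an instance of Lemma 3. For an arbitrary $M$-bounded summary, write $f=\alpha+\beta g$ with $\alpha=\min\{1,z\}$ and $\beta=|z-1|/\tau$, where $g(x)=x$ if $z\ge1$ and $g(x)=\tau-x$ if $z<1$. Expand the product in (3). Its coefficients are nonnegative, so (I), or (E) with $B=\tau$, can be applied term by term.

Combining (3) and (4),
$$\mathsf E\,z^{a_J/\tau}\le\mathsf E\prod_{i\in J}f(a_i)\le\prod_{i\in J}f(w_i)\le e^{(v-w_J)/\tau}.$$
Each event in (2) implies $z^{a_J/\tau}\ge z^{v/\tau}$, so Markov's inequality gives (2). □

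### Proof of Lemma 3

In a pivot, a key with $b_i>0$ gets weight $u_i$ with probability $b_i/u_i>0$, and weight zero otherwise. Zero entries stay zero. Thus the current vector is a martingale, and at every stage
$$f(b_i)=\mathsf E[f(a_i)\mid\text{history}]\ge0\qquad(i\in J).$$
Since $u_i$ is a possible next value of entry $i$, we also have $f(u_i)\ge0$.

Now condition on the history and on the next pivot set, so that $b$ and $u$ are fixed. Take $j\in J$ and put $G(x)=\prod_{i\in J\setminus\{j\}}f(x_i)$. In every outcome,
$$\big(f(b'_j)-f(b_j)\big)\,\big(G(b')-G(u)\big)\le0. \tag{5}$$
Indeed, if $j$ is ejected, then $b'$ agrees with $u$ outside $j$, and the second factor vanishes. Otherwise $b'_j\ge b_j$, while $b'\le u$ coordinatewise. For nondecreasing $f$, the first factor is then nonnegative and the second nonpositive. For nonincreasing $f$, both signs reverse.

The first factor has mean zero and $G(u)$ is a constant. Taking expectations in (5) therefore gives
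$$\mathsf E\big[f(b'_j)\,G(b')\big]\le f(b_j)\,\mathsf E\big[G(b')\big].$$
By induction on $|J|$, we get $\mathsf E\prod_{i\in J}f(b'_i)\le\prod_{i\in J}f(b_i)$. So no pivot increases the conditional expectation of the product, and averaging over the successive stages gives (3). □

### Proof of Theorem 4

Pivots are unbiased, which gives property 1. An ejected key has $b_j<u_j$, and hence $u_j=\mu$. The total after a pivot is therefore $u_{[n]}-\mu$ whichever key is ejected, so it equals its mean $b_{[n]}$. This gives property 2.

A pivot changes only entries below $\mu\le M$, and it sets them to $0$ or $\mu$. This gives property 3. Property 4 is Lemma 3 with $f(x)=x$ and with $f(x)=B-x$. □

### Proof of Theorem 5

Let each key that has not yet arrived hold its original weight. The algorithm is then a pivot process started at $w$, and its $n-k$ pivots leave $k$ positive entries. By Theorem 4, it suffices to show that every threshold is at most $\tau$.

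Suppose this holds for the pivots made so far. Let $b$ be the current vector and put $L=\{i:w_i<\tau\}$. Those pivots preserved the total and every entry outside $L$, so $b_L=w_L$. For the set $S$ stored just before the next pivot,
$$\sum_{i\in S}\min\{1,b_i/\tau\}\ \le\ n-|L|+\frac{b_L}{\tau}\ =\ \sum_{i\in[n]}\min\{1,w_i/\tau\}\ =\ \frac kc .$$
By (1), $\tau_{k/c}(b|_S)\le\tau$. The next pivot is admissible, so its threshold is also at most $\tau$. □
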